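\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\e}{\epsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}

\begin{document}
\sloppy

\title{A Chain Rule Proof of Outer Bounds for Broadcast Packet Erasure Channels and Relay Networks With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geng et al.\ gave an outer bound on the capacity region of a memoryless broadcast packet erasure channel with feedback, $K$ destinations and $M$ independent subchannels. Their proof invokes two earlier capacity theorems. We prove the same bound, for all $K$ and $M$, from Fano's inequality and two applications of the chain rule. The argument also gives a bound over nested cuts for relay networks with independent erasure links, and the network bound of Geng et al.\ follows from it. Finally, we give a short proof of their two-receiver tightness result, for large packets and a wider range of erasure probabilities.
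\end{abstract}

\section{Introduction}\label{sec:intro}

A broadcast packet erasure channel (PEC) delivers each transmitted packet intact to a random set of receivers, and the other receivers see an erasure. Networks of such channels model wireless communication without interference \cite{Dana06}. With feedback, a transmitter learns who has overheard each packet and can form combinations that are useful to several receivers at once.

Geng, Do, Wu, Yuan, Li and Ding \cite{Geng} limited this gain for a source that reaches $K$ destinations through $M$ independent broadcast PECs. Their main theorem gives one outer bound for each ordering of the destinations, and they use it to bound broadcast traffic in relay networks. This paper gives a direct proof of both results.

\subsection{Existing Work}

For $M=1$, the bound is due to \cite{GT09} when $K=2$ and to \cite{Wang,Gatzianas} in general. Following Ozarow and Leung-Yan-Cheong \cite{OL84}, these works give each receiver the outputs of those before it. The resulting channel is physically degraded, so feedback can be removed by El Gamal's theorem \cite{Gamal78}, extended from two receivers to $K$. The proof in \cite{Geng} takes this route for general $M$. It then replaces the channel by one with the same marginals, and applies the capacity theorem of Dana and Hassibi \cite{DH05} for multiple input erasure channels without feedback. The converse arguments thus lie inside \cite{Gamal78} and \cite{DH05}. A similar reduction is used for layered erasure channels in \cite{LTD19}.

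Direct proofs are known for $M=1$, by Papadopoulos and Georgiadis \cite{PG13}, Czap et al.\ \cite{Czap}, and Ghorbel, Kobayashi and Yang \cite{GKY}. The last of these compares the output entropies of two groups of receivers, each divided by its reception probability. With unequal subchannels there is no single probability to divide by.

The closest argument to ours is that of Heindlmaier, Reyhanian and Saeedi Bidokhti \cite[Sec.~IV]{HRS}, for two receivers and one input with a Markov state. They single-letterize with auxiliary and time-sharing variables, and then identify the parameters of their bound with mutual informations, one set for each state. For two receivers and several inputs, the capacity region was found by Wang and Han \cite{WangHan}. Bounds that use several cuts at once are known for wireline broadcast networks \cite{SLC} and for deterministic networks \cite{SA14}.

\subsection{Our Contribution}

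We prove \cite[Thm.~1]{Geng} in full without using any capacity theorem. We list the packets of all subchannels in a single sequence, and assign each message a share of each packet. The chain rule over messages shows that the shares of a packet add up to at most one. The chain rule over packets shows that the information delivered about a message equals the sum of its shares, weighted by reception probabilities. The average shares on each subchannel then give the rate splitting that the theorem asks for.

The individual tools are known. Conditioning on earlier messages and past outputs goes back to \cite{Gamal78}. Extracting the reception probability from a mutual information is \cite[Lemma~4]{PG13}, and similar expansions of the entropy of a packet occur in \cite[Sec.~VII]{Czap} and \cite[Lemma~2]{HRS}. Our point is that, applied one packet at a time, they prove the whole theorem. There is no removal of feedback, no change of channel law, and no single-letter region to evaluate.

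The same computation applies to nested cuts in a network with independent links, and this yields \cite[Thm.~2]{Geng}. For completeness we also reprove the tightness result \cite[Thm.~3]{Geng}, for large packets, using a known coding idea.

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:bound1} contains the proof of the main theorem. Section~\ref{sec:bound2} treats relay networks, Section~\ref{sec:tight} treats tightness, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

Packets are elements of $GF(q)$. Logarithms are to base $q$, so a packet has entropy at most $1$. We write $[K]=\{1,\dots,K\}$ and $X^\tau=(X_1,\dots,X_\tau)$.

\subsection{Multiple Input Broadcast Packet Erasure Channel}

In each time slot a source $s$ sends one packet on each of $M$ subchannels. The packet reaches a random subset of the destinations $t_1,\dots,t_K$, called its \emph{reception set}, and the others observe the erasure symbol $*$. The law of this set depends only on the subchannel. Reception sets are independent across slots and subchannels, but the links of one subchannel may be arbitrarily correlated. For $J\subseteq[K]$, let $\e_{iJ}$ be the probability that a packet on subchannel $i$ reaches no $t_j$ with $j\in J$.

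A code of length $n$ carries independent uniform messages $W_1,\dots,W_K$ with $H(W_k)\ge nR_k$. Number its $T=nM$ packets as $X_1,\dots,X_T$, slot by slot, and by subchannel within a slot. Let $i(\tau)$ be the subchannel of $X_\tau$ and $S_\tau$ its reception set. The source may choose $X_\tau$, possibly at random, from the messages and $(X^{\tau-1},S^{\tau-1})$. This includes every code with output feedback. Since a packet is chosen before its erasures occur,
\begin{equation}\label{eq:causal}
S_\tau \text{ is independent of } (W^K,X^\tau,S^{\tau-1}).
\end{equation}

Destination $t_k$ estimates $W_k$ from its outputs. In the outer bounds it may also use all of $S^T$. The tuple $(R_1,\dots,R_K)$ is \emph{achievable} if there are codes with $n\to\infty$ whose error probability $\delta_n$ tends to $0$. The outer bounds hold whether $q$ is fixed or grows with $n$. They are closed sets, so they also contain the closure of the achievable tuples.

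\subsection{Broadcast Packet Erasure Relay Networks}

A network is a finite directed graph $(\V,\E)$, possibly with cycles, that contains $s,t_1,\dots,t_K$. Every node broadcasts one packet per slot. Edge $(v,w)$ erases it with probability $\e_{vw}$, independently across edges and slots. We put $\e_{vw}=1$ if $(v,w)\notin\E$.

We regard each node as a subchannel and number the packets as above. Thus $i(\tau)$ is the sender of $X_\tau$, the reception set $S_\tau$ is a subset of $\V$, and \eqref{eq:causal} still holds. A packet $X_\tau$ sent by $v\ne s$ is a function of $S^{\tau-1}$ and the earlier outputs at $v$. This covers feedback, which is determined by the reception sets and $v$'s own packets. Private randomness at these nodes can be fixed to a value that does not increase the error probability.

\section{Outer Bound for Multiple Input PECs With Feedback}\label{sec:bound1}

Fix a permutation $\pi$ of $[K]$, and let
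\[
p_{ik}=1-\e_{i\pi([k])}
\]
be the probability that subchannel $i$ reaches at least one of $t_{\pi(1)},\dots,t_{\pi(k)}$. Let $\mathbf{C}_\pi$ be the set of tuples that can be written as $R_k=\sum_{i=1}^M R_{ik}$, with $R_{ik}\ge0$ and
\[
\sum_{k=1}^K \frac{R_{i\pi(k)}}{p_{ik}}\le 1\qquad\text{for all } i\in[M].
\]
If $p_{ik}=0$, the term is omitted and $R_{i\pi(k)}$ must be $0$. Substituting $R_{i\pi(k)}=p_{ik}x_{ik}$, we see that a tuple lies in $\mathbf{C}_\pi$ exactly when there are $x_{ik}\ge0$ with
\begin{equation}\label{eq:shares}
\sum_k x_{ik}\le1\ \ \forall i,\qquad
R_{\pi(k)}=\sum_i p_{ik}x_{ik}\ \ \forall k.
\end{equation}

\begin{theorem}[{\cite[Thm.~1]{Geng}}]\label{thm:main}
On a memoryless broadcast PEC with feedback, $K$ destinations and $M$ independent subchannels, every achievable rate tuple lies in $\mathbf{C}_\pi$ for every permutation $\pi$.
\end{theorem}

\begin{IEEEproof}
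Relabel so that $\pi$ is the identity, and let $A_k=\{t_1,\dots,t_k\}$. Fix a code. What the group $A_k$ sees of packet $\tau$ is
\[
Z_{k\tau}=\begin{cases}
(S_\tau,X_\tau)&\text{if } S_\tau\cap A_k\neq\emptyset,\\
(S_\tau,*)&\text{otherwise.}
\end{cases}
\]
Define the share of message $k$ in packet $\tau$ by
\[
a_{k\tau}=I(W_k;X_\tau\mid U_{k\tau}),\qquad
U_{k\tau}=(W^{k-1},Z_k^{\tau-1}).
\]

\emph{Chain rule over messages.} The groups are nested, so $Z_{k\sigma}$ determines $Z_{j\sigma}$ for $j<k$. Hence, in the list $U_{1\tau},W_1,\dots,U_{K\tau},W_K$, the entry $U_{k\tau}$ determines all entries before it. Expand the mutual information between this list and $X_\tau$ by the chain rule. The term for $W_k$ is $a_{k\tau}$ and all terms are nonnegative, so
\begin{equation}\label{eq:one}
\sum_{k} a_{k\tau}\le H(X_\tau)\le1.
\end{equation}

\emph{Chain rule over packets.} By \eqref{eq:causal}, $S_\tau$ is independent of $(W_k,U_{k\tau},X_\tau)$. Given $S_\tau$, the variable $Z_{k\tau}$ either reveals $X_\tau$ or is constant, and the first case has probability $p_{i(\tau)k}$. Therefore
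\begin{align}
I(W_k;Z_k^T\mid W^{k-1})
&=\sum_\tau I(W_k;Z_{k\tau}\mid U_{k\tau})\nonumber\\
&=\sum_\tau p_{i(\tau)k}\,a_{k\tau}.\label{eq:two}
\end{align}

\emph{Averaging.} Put $x_{ik}=\frac1n\sum_{\tau:\,i(\tau)=i}a_{k\tau}$. Each subchannel carries $n$ packets, so \eqref{eq:one} gives $\sum_k x_{ik}\le1$. The message $W_k$ is independent of $W^{k-1}$, and it can be decoded from $Z_k^T$ with error probability at most $\delta_n$. By Fano's inequality the left side of \eqref{eq:two} is at least $(1-\delta_n)H(W_k)-1$. Thus
\[
(1-\delta_n)R_k-\frac1n\le\sum_i p_{ik}x_{ik}.
\]
Let $n\to\infty$ along a subsequence on which all $x_{ik}\in[0,1]$ converge. The limits satisfy $R_k\le\sum_i p_{ik}x_{ik}$. Scaling down $x_{1k},\dots,x_{Mk}$ for each $k$ until equality holds gives \eqref{eq:shares}.
\end{IEEEproof}

\section{Outer Bound for Broadcast Packet Erasure Relay Networks}\label{sec:bound2}

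The groups in the last proof may contain relays. One further observation is then needed: a packet sent from inside a group tells that group nothing new.

Let $A_1\subseteq\dots\subseteq A_N\subseteq\V\setminus\{s\}$. Let $J_1,\dots,J_N$ be disjoint subsets of $[K]$ such that $t_j\in A_k$ whenever $j\in J_k$. Put $Q_k=\sum_{j\in J_k}R_j$ and
\[
c_{vk}=\begin{cases}
1-\prod_{w\in A_k}\e_{vw}&\text{if } v\notin A_k,\\
0&\text{if } v\in A_k.
\end{cases}
\]

\begin{theorem}\label{thm:nested}
If $(R_1,\dots,R_K)$ is achievable in a relay network with feedback and independent erasure links, then there are $x_{vk}\ge0$ with
\[
\sum_{k} x_{vk}\le1\ \ \forall v\in\V,\qquad
Q_k=\sum_{v}c_{vk}x_{vk}\ \ \forall k\in[N].
\]
\end{theorem}

\begin{IEEEproof}
Apply the proof of Theorem~\ref{thm:main} to these groups $A_k$, with $(W_j)_{j\in J_k}$ as the $k$th message. That proof needs only \eqref{eq:causal}, nested groups, and independent uniform messages of which the $k$th is decodable from $Z_k^T$. All of these hold here.

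If $X_\tau$ is sent by $v\notin A_k$, it reaches $A_k$ with probability $c_{vk}$, so this is its coefficient in \eqref{eq:two}. If it is sent by $v\in A_k$, it is a function of $Z_k^{\tau-1}$. Then $a_{k\tau}=0$, and its coefficient may be replaced by $c_{vk}=0$. The averaging step is unchanged.
\end{IEEEproof}

For $N=1$ this is the cut-set bound of \cite{Dana06}. We now recover the network bound of \cite{Geng}, whose construction can be stated as follows.

Fix $A\subseteq\V\setminus\{s\}$. Let $\V_A$ be the set of nodes outside $A$ with an edge into $A$, and fix $\W_A\subseteq\V_A$. As long as some node of $A$ has all its remaining incoming edges (possibly none) starting in $\W_A$, remove that node and its edges. Let $D$ be the set of removed nodes. Among the connected components of $A\setminus D$, with directions ignored, let $\C_1,\dots,\C_m$ be those that contain a destination.

The \emph{sinks} $d_1,\dots,d_N$ are the individual destinations in $D$ together with $\C_1,\dots,\C_m$. Let $J_k$ index the destinations in $d_k$, so that $Q_k$ is their total rate. The multiple input PEC $\N(A,\W_A)$ has these sinks as receivers, and two subchannels for each $v\in\V_A$:
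\begin{itemize}
\item Subchannel $v_a$ is erased at all sinks with probability $\alpha_v=\prod_{w\in D}\e_{vw}$, and otherwise reaches all of them.
\item Subchannel $v_b$ is connected only to the components. It is erased at $\C_l$ with probability $\prod_{w\in\C_l}\e_{vw}$, independently over $l$.
\end{itemize}
These are the parameters of \cite{Geng}, because the edge set called $\E^*$ there consists exactly of the edges from $\V_A$ to $D$.

\begin{theorem}[{\cite[Thm.~2]{Geng}}]\label{thm:network}
If $(R_1,\dots,R_K)$ is achievable in a relay network with feedback and independent erasure links, then $(Q_1,\dots,Q_N)$ lies in the region $\mathbf{C}_\pi$ of $\N(A,\W_A)$ for every permutation $\pi$ of $[N]$.
\end{theorem}

\begin{IEEEproof}
Relabel the sinks so that $\pi$ is the identity. Let $A_k$ be the union of $D$ and the components among $d_1,\dots,d_k$, and take $x_{vk}$ from Theorem~\ref{thm:nested}.

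No edge runs from $A\setminus D$ to $D$, since it would have prevented the removal of its head. No edge joins two components of $A\setminus D$. Hence every edge entering $A_k$ starts in $\V_A$, and $c_{vk}=0$ for $v\notin\V_A$.

For $v\in\V_A$, put $\beta_{vk}=\prod_{w\in A_k\setminus D}\e_{vw}$. Then
\[
c_{vk}=1-\alpha_v\beta_{vk}\le(1-\alpha_v)+(1-\beta_{vk}).
\]
The two terms on the right are the probabilities that $v_a$ and $v_b$, respectively, reach at least one of $d_1,\dots,d_k$. Give both subchannels the shares $x_{vk}$. After scaling down as before, \eqref{eq:shares} holds for $(Q_1,\dots,Q_N)$ on $\N(A,\W_A)$.
\end{IEEEproof}

\section{Tightness of the Outer Bound}\label{sec:tight}

The example in \cite{Geng} has $M=K=2$. Subchannel~1 is erased independently at the two destinations, each with probability $\e_1$. Subchannel~2 is erased at both together with probability $\e_2$, and otherwise reaches both.

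Theorem~3 of \cite{Geng} gives the sum capacity over a large field when $\e_2\ge1-\e_1(1-\e_1)/2$. That condition implies $\e_2\ge\e_1^2$, which is all we need. Our scheme sends a sum first and resolves it later. This is the poison and remedy idea of \cite{Traskov}, used for erasure channels in \cite{KuoWang}. Since \cite{WangHan} determines the two-receiver capacity region, we claim no novelty for the value below.

\begin{theorem}\label{thm:tight}
Let $0<\e_1,\e_2<1$ and $\e_2\ge\e_1^2$, and allow $q$ to grow with the code length. The sum capacity of this channel is $2r$, where
\[
r=\frac{(1+\e_1)(2-\e_1-\e_2)}{2+\e_1},
\]
and it equals the largest sum rate allowed by Theorem~\ref{thm:main}. Separate codes on the two subchannels fall short of it by at least $\e_1(1-\e_2)/(2+\e_1)$.
\end{theorem}

\begin{IEEEproof}
Put $p=1-\e_1$, $p'=1-\e_1^2$, $c=1-\e_2$ and $\theta=(p+c)/(p+p')$. The hypothesis gives $\theta\le1$, and
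\begin{equation}\label{eq:balance}
r=\theta p'=(1-\theta)p+c.
\end{equation}

Since $p\le p'$, \eqref{eq:shares} gives $R_1+(p/p')R_2\le p+c$. Adding the inequality for the other order yields $R_1+R_2\le2r$. The same computation bounds the sum rate of subchannel~1 alone by $2pp'/(p+p')$, and \eqref{eq:shares} bounds that of subchannel~2 alone by $c$. These two bounds add up to $2r-c\e_1/(2+\e_1)$.

For achievability, fix $0<\eta<r$ and use $B+1$ blocks of $n$ slots, with $q\ge2n$. Each of the first $B$ blocks takes $L=\lfloor(r-\eta)n\rfloor$ fresh pairs $(f,g)$, where $f$ is a packet for $t_1$ and $g$ is a packet for $t_2$.

In the first $\lfloor\theta n\rfloor$ slots of the block, send the sums $f+g$ on subchannel~1, repeating each until some destination receives it. By \eqref{eq:balance} and the law of large numbers, all $L$ sums are received with probability tending to $1$. The \emph{remedy} of a pair is $g$ if $t_1$ received the sum, and $f$ otherwise. One destination wants the remedy itself, and the other finds its packet by subtracting the remedy from the sum.

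It remains to give both destinations the $L$ remedies and the reception sets of those slots. The sets take at most $2n$ bits, which is $o(n)$ packets. Encode these $L+o(n)$ packets with a Reed--Solomon code of length $2n-\lfloor\theta n\rfloor\le q$. Send the codeword in the next block, using all of subchannel~2 and the last $n-\lfloor\theta n\rfloor$ slots of subchannel~1. By \eqref{eq:balance}, with probability tending to $1$ each destination receives at least $(r-\eta/2)n$ symbols. For large $n$ this exceeds the dimension of the code, so both decode.

Each destination thus obtains rate $BL/((B+1)n)$. Let $n\to\infty$, then $B\to\infty$ and $\eta\to0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The outer bound of \cite{Geng} for independent parallel broadcast PECs with feedback follows from summing one array of conditional mutual informations in two directions. The sum over messages gives the constraint on each subchannel, and the sum over packets gives the rates. Letting the groups of receivers include relays gives the bound for networks with independent links by the same computation.

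\begin{thebibliography}{99}

\bibitem{Dana06}
A.~F. Dana, R.~Gowaikar, R.~Palanki, B.~Hassibi, and M.~Effros, ``Capacity of wireless erasure networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, 2006.

\bibitem{Geng}
Q.~Geng, H.~T. Do, R.~Wu, M.~Yuan, Y.~Li, and W.~Ding, ``On the capacity region of broadcast packet erasure relay networks with feedback,'' in \emph{Proc. IEEE ICC}, 2019. arXiv:1312.1727.

\bibitem{GT09}
L.~Georgiadis and L.~Tassiulas, ``Broadcast erasure channel with feedback: Capacity and algorithms,'' in \emph{Proc. NetCod}, 2009.

\bibitem{Wang}
C.-C. Wang, ``On the capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012. arXiv:1010.2436.

\bibitem{Gatzianas}
M.~Gatzianas, L.~Georgiadis, and L.~Tassiulas, ``Multiuser broadcast erasure channel with feedback: Capacity and algorithms,'' arXiv:1009.1254.

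\bibitem{OL84}
L.~H. Ozarow and S.~K. Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.

\bibitem{Gamal78}
A.~El~Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.

\bibitem{DH05}
A.~F. Dana and B.~Hassibi, ``The capacity region of multiple input erasure broadcast channels,'' in \emph{Proc. IEEE ISIT}, 2005.

\bibitem{LTD19}
S.~Li, D.~Tuninetti, and N.~Devroye, ``On the capacity region of the layered packet erasure broadcast channel with feedback,'' arXiv:1901.01877.

\bibitem{PG13}
A.~Papadopoulos and L.~Georgiadis, ``Multiuser broadcast erasure channel with feedback and side information, and related index coding results,'' arXiv:1311.7245.

\bibitem{Czap}
L.~Czap, V.~M. Prabhakaran, C.~Fragouli, and S.~Diggavi, ``Secret communication over broadcast erasure channels with state-feedback,'' arXiv:1408.1800.

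\bibitem{GKY}
A.~Ghorbel, M.~Kobayashi, and S.~Yang, ``Content delivery in erasure broadcast channels with cache and feedback,'' arXiv:1602.04630.

\bibitem{HRS}
M.~Heindlmaier, N.~Reyhanian, and S.~Saeedi~Bidokhti, ``On capacity regions of two-receiver broadcast packet erasure channels with feedback and memory,'' arXiv:1410.0380.

\bibitem{WangHan}
C.-C. Wang and J.~Han, ``The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.

\bibitem{SLC}
A.~Salimi, T.~Liu, and S.~Cui, ``Generalized cut-set bounds for broadcast networks,'' arXiv:1301.5334.

\bibitem{SA14}
I.~Shomorony and A.~S. Avestimehr, ``A generalized cut-set bound for deterministic multi-flow networks and its applications,'' arXiv:1404.4995.

\bibitem{Traskov}
D.~Traskov, N.~Ratnakar, D.~S. Lun, R.~Koetter, and M.~M\'edard, ``Network coding for multiple unicasts: An approach based on linear optimization,'' in \emph{Proc. IEEE ISIT}, 2006.

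\bibitem{KuoWang}
W.-C. Kuo and C.-C. Wang, ``Robust and optimal opportunistic scheduling for downlink 2-flow inter-session network coding with varying channel quality,'' in \emph{Proc. IEEE INFOCOM}, 2014.

\end{thebibliography}

\end{document}
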